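\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\dd}{\,\mathrm{d}}
\allowdisplaybreaks

\begin{document}

\title{Soft Guessing Under Logarithmic Loss:\\ An Alphabet-Free Converse for Most Error Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Saito and Joudeh showed that a smooth R\'enyi entropy determines the minimal $\rho$-th moment of soft guessing with error probability $\epsilon$ up to a factor of $(1+\log|\mathcal{X}|)^\rho$. We prove that the dependence on the alphabet disappears for most $\epsilon$. For every source, distortion level and $\rho>0$, the $\rho$-th root of the actual gap has $L^{1+\rho}$ norm at most $(1+\rho)^{1+1/\rho}/\rho$ as a function of $\epsilon\in[0,1)$. The set of $\epsilon$ on which it exceeds $t$ has measure at most a $\rho$-dependent constant times $e^{-\rho t}$. The norm bound and the decay rate are both best possible. For a prescribed $\epsilon$ and a finite alphabet, we determine the worst-case value of this root up to an additive term depending only on $\rho$. The results extend to guessing with side information and give bounds for variable-length lossy source coding. We also find the exact range of parameters in which a comparison of two upper bounds, conjectured by Saito and Joudeh, holds for all sources. The conjecture is false in general.
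\end{abstract}

\begin{IEEEkeywords}
Guessing, Hardy's inequality, log-loss, single-shot bounds, smooth R\'enyi entropy.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{T}{he} guessing problem of Massey \cite{Massey} asks how many trials are needed to identify a random variable $X$, taking values in a finite set $\mathcal{X}$, when each trial tests one candidate. In 1996, Ar\i kan \cite{Arikan} related the smallest achievable $\rho$-th moment $M_X^\star(\rho)$ of the number of trials to the R\'enyi entropy. For $\rho>0$, he proved that
\begin{equation}
(1+\ln|\mathcal{X}|)^{-\rho}\exp\left(\rho H_{\frac{1}{1+\rho}}(X)\right)\le M_X^\star(\rho)\le \exp\left(\rho H_{\frac{1}{1+\rho}}(X)\right).
\label{eq:arikan}
\end{equation}
The ratio of the two sides grows without bound with the alphabet, and later extensions of \eqref{eq:arikan} have inherited this gap. We study how much of the gap is really present when the guesser is allowed to fail. We begin with the extension that is our starting point.

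\subsection{Errors and Soft Reconstructions}
Kuzuoka \cite{Kuzuoka} allowed the guesser to abandon the search with probability at most $\epsilon$, and showed that the relevant quantity is then the smooth R\'enyi entropy $H^\epsilon_\alpha$ of Renner and Wolf \cite{Renner}. Wu and Joudeh \cite{Wu} let each guess be a probability distribution, accepted when its logarithmic loss (log-loss) is at most $D$. By an observation of Shkel and Verd\'u \cite{Shkel}, such a guess amounts to a list of $L=\lfloor\exp(D)\rfloor$ symbols.

Saito and Joudeh \cite{SJ}, following \cite{Saito}, treated the two features together. Label the symbols $1,2,\ldots$ from most to least likely, and let $Z=\lceil X/L\rceil$ be the index of the list containing $X$. Their main result \cite[Theorem 1]{SJ} is that the minimal moment $M_X^\star(\rho,D,\epsilon)$ satisfies
\begin{equation}
(1+\log|\mathcal{X}|)^{-\rho}\exp\left(\rho H^\epsilon_{\frac{1}{1+\rho}}(Z)\right)\le M_X^\star(\rho,D,\epsilon)\le \exp\left(\rho H^\epsilon_{\frac{1}{1+\rho}}(Z)\right).
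\label{eq:SJ}
\end{equation}
They also gave a second upper bound, in terms of $X$, and conjectured \cite[Section III-D]{SJ} that it is never better than the first, i.e., that
\begin{equation}
\exp\left(\rho H^\epsilon_{\frac{1}{1+\rho}}(Z)\right)\le 1-\epsilon+2^\rho\exp\left(\rho H^\epsilon_{\frac{1}{1+\rho}}(X)-\rho\log L\right).
\label{eq:conj}
\end{equation}
They proved \eqref{eq:conj} for $L\le2$.

\subsection{The Logarithmic Gap}
For $D=\epsilon=0$, the bounds in \eqref{eq:arikan} have been refined by Bozta\c{s} \cite{Boztas}, Sason and Verd\'u \cite{SV}, and Rioul \cite{Rioul}. B\'eguinot and Rioul \cite{BR} found the optimal lower bound for a given R\'enyi entropy and alphabet size. For guessing with errors, Sakai and Tan \cite{Sakai} obtained single-shot bounds on countably infinite alphabets, together with asymptotic expansions.

No refinement can remove the logarithm from \eqref{eq:arikan}, since it is attained, up to an additive constant, by $P_X(k)\propto k^{-(1+\rho)}$. For that source, however, a large gap occurs only when $\epsilon$ is very small. Our main result is that every source behaves in a comparable way: large gaps are confined to an exponentially small set of error probabilities. To state this, define the \emph{gap factor} $\Gamma_X(\rho,D,\epsilon)$ by
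\begin{equation}
M_X^\star(\rho,D,\epsilon)=\Gamma_X(\rho,D,\epsilon)^{-\rho}\exp\left(\rho H^\epsilon_{\frac{1}{1+\rho}}(Z)\right).
\label{eq:Gamma}
\end{equation}
Then \eqref{eq:SJ} reads $1\le\Gamma_X\le1+\log|\mathcal{X}|$. We prove that, whatever the source and its alphabet,
\begin{equation}
\left(\int_0^1\Gamma_X(\rho,D,\epsilon)^{1+\rho}\dd\epsilon\right)^{\frac{1}{1+\rho}}\le\tau_\rho:=\frac{(1+\rho)^{1+1/\rho}}{\rho},
\label{eq:norm}
\end{equation}
and that $\tau_\rho$ cannot be lowered.

\subsection{Organization and Contributions}
Section \ref{sec:prelim} collects the facts we need about the smooth R\'enyi entropy. It includes a new, tight upper bound on the entropy of $Z$ in terms of that of $X$ (Lemma \ref{lem:list}).

Section \ref{sec:main} contains the main results. Theorem \ref{thm:main} gives \eqref{eq:norm}. It also shows that $1+\log|\mathcal{X}|$ in \eqref{eq:SJ} can be replaced by $1+2\tau_\rho+u$ outside a set of $\epsilon$ of measure at most $e^{-\rho u}$, where the rate $\rho$ is optimal. The exceptional set depends on the source and cannot be avoided. Theorem \ref{thm:fixed} treats a prescribed $\epsilon$: it sharpens the converse in \eqref{eq:SJ} and identifies the worst-case gap factor up to an additive term depending only on $\rho$. Theorem \ref{thm:conj} shows that \eqref{eq:conj} holds for all sources if and only if $L^{-\rho/(1+\rho)}+2^{-\rho/(1+\rho)}\ge1$.

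Section \ref{sec:side} carries the converse bounds over to guessing with side information, and Section \ref{sec:coding} applies Theorem \ref{thm:main} to variable-length lossy source coding.

\subsection{Basic Notations}
As in \cite{SJ}, $\log$ and $\exp$ are to base $2$. We write $\ln$ and $e^{(\cdot)}$ for their natural counterparts. Alphabets are finite, except in Remark \ref{rem:countable}. We take $\mathcal{X}=\{1,\ldots,|\mathcal{X}|\}$ with $P_X(1)\ge P_X(2)\ge\cdots\ge0$. Given $\rho>0$ and $D\ge0$, we set
\begin{equation}
p:=1+\rho,\qquad \alpha:=\frac{1}{1+\rho},\qquad \beta:=\frac{\rho}{1+\rho},\qquad L:=\lfloor\exp(D)\rfloor,\qquad Z:=\left\lceil\frac{X}{L}\right\rceil .
\end{equation}
Note that $\tau_\rho^\rho=\rho\beta^{-p}$. The probability mass function (pmf) $P_Z$ is non-increasing. Conversely, every non-increasing pmf is the pmf of $Z$ for some source, as one sees by splitting each mass into $L$ equal parts. Finally, $h_k:=\sum_{i=1}^k1/i$, $[a]^+:=\max\{a,0\}$, and $\Leb$ is Lebesgue measure.

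\section{Preliminaries}\label{sec:prelim}

\subsection{Smooth R\'enyi Entropy}
For $\epsilon\in[0,1)$, let $\mathcal{B}^\epsilon(P)$ consist of the functions $Q$ with $0\le Q\le P$ and total mass at least $1-\epsilon$. The smooth R\'enyi entropy \cite{Renner} and Kuzuoka's conditional version \cite{Kuzuoka} are
\begin{align}
H^\epsilon_\alpha(X)&:=\frac1\beta\log\min_{Q\in\mathcal{B}^\epsilon(P_X)}\sum_xQ(x)^\alpha,\\
H^\epsilon_\alpha(X|Y)&:=\frac1\rho\log\min_{Q\in\mathcal{B}^\epsilon(P_{X,Y})}\sum_y\Big(\sum_xQ(x,y)^\alpha\Big)^{p}.
\label{eq:cond}
\end{align}
Define the truncation $Q_X^\epsilon$ of $P_X$ through its partial sums,
\begin{equation}
\sum_{i=1}^kQ^\epsilon_X(i)=\min\{\mathbb{P}[X\le k],\,1-\epsilon\},\qquad k=1,2,\ldots,
\label{eq:trunc}
\end{equation}
and let $S_X^\epsilon:=\sum_iQ_X^\epsilon(i)^\alpha$. Define $Q^\epsilon_Z$ and $S^\epsilon_Z$ in the same way. Both truncations are non-increasing, and $Q_Z^\epsilon(k)$ is the sum of $Q_X^\epsilon$ over the $k$-th list $\{(k-1)L+1,\ldots,kL\}$. We denote by $K(\epsilon)$ the largest $k$ with $Q_Z^\epsilon(k)>0$.

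\begin{Lemma}[{Koga \cite{Koga}; see also \cite[Lemma 1]{Sakai}}]\label{lem:koga}
For $\epsilon\in[0,1)$, we have $\exp(\beta H^\epsilon_\alpha(X))=S^\epsilon_X$ and $\exp(\beta H^\epsilon_\alpha(Z))=S^\epsilon_Z$.
\end{Lemma}

\subsection{Two Elementary Inequalities}
We use Young's inequality in the form
\begin{equation}
p\,a^\rho b-\rho\,a^p\le b^p,\qquad a,b\ge0.
\label{eq:young}
\end{equation}
Following Ar\i kan \cite{Arikan}, we use H\"older's inequality in the form
\begin{equation}
\Big(\sum_kQ(k)^\alpha\Big)^p\le\Big(\sum_kQ(k)\,\omega_k\Big)\Big(\sum_k\omega_k^{-1/\rho}\Big)^\rho,\qquad Q(k)\ge0,\ \omega_k>0.
\label{eq:holder}
\end{equation}

\subsection{Smooth R\'enyi Entropy of the List Index}
It is shown in \cite[Appendix C]{SJ} that $H^\epsilon_\alpha(Z)\ge H^\epsilon_\alpha(X)-\log L$, that is, $S^\epsilon_Z\ge L^{-\beta}S_X^\epsilon$. The next lemma is a tight bound in the other direction.

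\begin{Lemma}\label{lem:list}
For any $\rho>0$, $D\ge0$ and $\epsilon\in[0,1)$,
\begin{equation}
S^\epsilon_Z\le(1-L^{-\beta})(1-\epsilon)^\alpha+L^{-\beta}S_X^\epsilon .
\label{eq:list}
\end{equation}
Moreover, for every $t>0$ there is a sequence of sources along which
\begin{equation}
S^\epsilon_Z\to(1-\epsilon)^\alpha(1+t)\quad\text{and}\quad L^{-\beta}S^\epsilon_X\to(1-\epsilon)^\alpha(L^{-\beta}+t).
\label{eq:listtight}
\end{equation}
\end{Lemma}
\begin{IEEEproof}
See Appendix \ref{app:list}.
\end{IEEEproof}

\section{Soft Guessing Allowing Errors}\label{sec:main}

The model is that of \cite{SJ}. A strategy consists of pmfs $\hat P_1,\hat P_2,\ldots$ on $\mathcal{X}$ and numbers $\pi_1,\pi_2,\ldots\in[0,1]$. On reaching step $j$, the guesser gives up with probability $\pi_j$. Otherwise it learns whether the log-loss $d(X,\hat P_j):=\log(1/\hat P_j(X))$ is at most $D$, and stops if it is. The procedure must end with probability one. Let $G$ be the index of the successful query, with $G=0$ if the guesser gives up. The minimal moment is
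\begin{equation}
M_X^\star(\rho,D,\epsilon):=\min\big\{\mathbb{E}[G^\rho]:\ \mathbb{P}[G=0]\le\epsilon\big\},
\end{equation}
where the minimum is over all strategies. When $X$, $\rho$ and $D$ are fixed, we abbreviate the gap factor in \eqref{eq:Gamma} to $\Gamma(\epsilon)$.

\subsection{Bounds on Guessing Moments}

\begin{Theorem}\label{thm:main}
Let $\rho>0$ and $D\ge0$.
\begin{enumerate}
\item[(a)] For every source, $\Gamma(\epsilon)\ge1$ for all $\epsilon\in[0,1)$, and
\begin{equation}
\int_0^1\Gamma(\epsilon)^{1+\rho}\dd\epsilon\le\tau_\rho^{1+\rho}.
\label{eq:mainA}
\end{equation}
\item[(b)] For every source and every $u\ge0$, the bound
\begin{equation}
M_X^\star(\rho,D,\epsilon)\ge(1+2\tau_\rho+u)^{-\rho}\exp\left(\rho H^\epsilon_{\frac1{1+\rho}}(Z)\right)
\label{eq:mainB}
\end{equation}
holds for all $\epsilon\in[0,1)$ outside a set of Lebesgue measure at most $e^{-\rho u}$.
\item[(c)] The constant in (a) and the rate $\rho$ in (b) are optimal. There is a sequence of sources along which $\Gamma(\epsilon)\to\tau_\rho$ for every $\epsilon\in[0,1)$. For every $t\ge0$, there is a source with $\Leb\{\epsilon:\Gamma(\epsilon)>t\}\ge e^{-\rho(t+2)}$.
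\end{enumerate}
\end{Theorem}
\begin{IEEEproof}
Section \ref{sec:param} constructs a majorant of $\Gamma$, and Section \ref{sec:proof} completes the proof.
\end{IEEEproof}

The inequality $\Gamma\ge1$ is the upper bound in \eqref{eq:SJ}. By Jensen's inequality, \eqref{eq:mainA} implies
\begin{align}
\int_0^1\frac{\exp\left(\rho H^\epsilon_\alpha(Z)\right)}{M_X^\star(\rho,D,\epsilon)}\dd\epsilon&\le\tau_\rho^\rho<e(1+\rho),\\
\int_0^1\left|H^\epsilon_\alpha(Z)-\frac1\rho\log M_X^\star(\rho,D,\epsilon)\right|\dd\epsilon&\le\log\tau_\rho .
\label{eq:bits}
\end{align}
The constants $\tau_\rho^\rho$ and $\log\tau_\rho$ are again optimal, by part (c) and Fatou's lemma.

For example, take $\rho=1$, so that $\tau_1=4$. On average over $\epsilon$, the smooth R\'enyi entropy gives the logarithm of the minimal expected number of guesses to within two bits, for every source. The gap factor is below $14$ on a set of error probabilities of measure at least $0.99$. For a source of $1000$-bit strings, \eqref{eq:SJ} guarantees only a factor of $1001$.

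\subsection{Optimal Strategy and a Majorant of the Gap Factor}\label{sec:param}
An optimal strategy tests the lists in order and gives up once the success probability has reached $1-\epsilon$. This gives the following formula.

\begin{Lemma}[{\cite[Proposition 1 and Section III-C]{SJ}}]\label{lem:opt}
For any $\rho>0$, $D\ge0$ and $\epsilon\in[0,1)$,
\begin{equation}
M_X^\star(\rho,D,\epsilon)=\sum_kQ_Z^\epsilon(k)\,k^\rho=\sum_iQ_X^\epsilon(i)\left\lceil\frac iL\right\rceil^\rho .
\label{eq:opt}
\end{equation}
\end{Lemma}
A short proof, which also covers side information, is included in Appendix \ref{app:opt}. By Lemmas \ref{lem:koga} and \ref{lem:opt},
\begin{equation}
\Gamma(\epsilon)^\rho=\frac{(S^\epsilon_Z)^p}{\sum_kQ_Z^\epsilon(k)\,k^\rho}.
\label{eq:ratio}
\end{equation}

We now replace $\epsilon$ by a continuous count $s$ of the lists that are tested. Let $q_1\ge\cdots\ge q_N>0$ be the non-zero masses of $Z$. For $s\in(0,N]$, define
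\begin{equation}
a(s):=q_{\lceil s\rceil}^\alpha,\qquad \epsilon(s):=1-\int_0^sa(r)^p\dd r,\qquad M(s):=\int_0^s\lceil r\rceil^\rho a(r)^p\dd r .
\end{equation}
The map $s\mapsto\epsilon(s)$ is a bijection from $(0,N]$ to $[0,1)$, and it carries the measure $a(s)^p\dd s$ to Lebesgue measure. If $s=k-1+\theta$ with $k$ an integer and $\theta\in(0,1]$, then
\begin{equation}
Q_Z^{\epsilon(s)}=(q_1,\ldots,q_{k-1},\theta q_k,0,\ldots).
\label{eq:Qs}
\end{equation}
Hence $M(s)=M_X^\star(\rho,D,\epsilon(s))$. Next, define
\begin{equation}
A(s):=\frac1s\int_0^sa(r)\dd r,\qquad U(s):=sA(s)^p,\qquad W(s):=\lceil s\rceil\left(\frac{U(s)}{M(s)}\right)^{1/\rho}.
\end{equation}
Since $a$ is non-increasing, so is $A$, and $A\ge a$. The functions $A$, $U$ and $M$ are continuous, while $W$ jumps at the integers. On $(0,1]$ we have $U(s)=M(s)=sq_1$ and $W(s)=1$. Away from the integers, $A'=(a-A)/s$, and therefore
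\begin{equation}
U'=pA^\rho a-\rho A^p\le a^p\le M',
\label{eq:Uprime}
\end{equation}
where the first inequality is \eqref{eq:young}. In particular, $U\le M$.

\begin{Lemma}\label{lem:W}
For all $s\in(0,N]$, we have $1\le\Gamma(\epsilon(s))\le W(s)$. On each interval $(k-1,k]$, the function $W$ is non-increasing, and in its interior
\begin{equation}
\rho\,UW'=W\,(U'-W^\rho a^p).
\label{eq:Wprime}
\end{equation}
\end{Lemma}
\begin{IEEEproof}
Write $s=k-1+\theta$ as above, $Q=Q_Z^{\epsilon(s)}$ and $S=S_Z^{\epsilon(s)}$. Since $Q$ is non-increasing, $iQ(i)^\alpha\le S$ for every $i$. Thus $i^\rho Q(i)\le S^\rho Q(i)^\alpha$, and summing over $i$ gives $\Gamma(\epsilon(s))\ge1$. This is Ar\i kan's argument \cite{Arikan}. For the upper bound,
\begin{align}
S&=sA(s)+(\theta^\alpha-\theta)\,a(s)\label{eq:S1}\\
&\le A(s)\,(k-1+\theta^\alpha)\label{eq:S2}\\
&\le A(s)\,k^\beta s^\alpha,\label{eq:S3}
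\end{align}
where \eqref{eq:S1} follows from \eqref{eq:Qs}; \eqref{eq:S2} uses $a\le A$ and $\theta^\alpha\ge\theta$; and \eqref{eq:S3} is Jensen's inequality for the $k$ numbers $1,\ldots,1,\theta$. Hence $S^p\le k^\rho U(s)$, and $\Gamma(\epsilon(s))\le W(s)$ by \eqref{eq:ratio}.

On $(k-1,k)$ we have $\rho W'/W=U'/U-k^\rho a^p/M$ and $k^\rho/M=W^\rho/U$, which gives \eqref{eq:Wprime}. Its right-hand side is non-positive, because $U'\le a^p$ and $W\ge1$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsubsection{Proof of the Integral Bound}
We combine Young's inequality with a telescoping sum, as in Elliott's proof of Hardy's inequality \cite{Elliott}, \cite[Theorem 326]{HLP}. The quantity that telescopes here is $B:=UW$. Away from the integers,
\begin{align}
B'+A^pW&=W\left(\frac{U'}{\beta}+A^p\right)-\frac1\rho W^pa^p\label{eq:B1}\\
&=W\left(pA^\rho\,\frac a\beta-\rho A^p\right)-\frac1\rho W^pa^p\label{eq:B2}\\
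&\le\frac1\rho\left(\tau_\rho^\rho\,W-W^p\right)a^p,\label{eq:B3}
\end{align}
where \eqref{eq:B1} follows from \eqref{eq:Wprime} and $1+1/\rho=1/\beta$; \eqref{eq:B2} follows from the equality in \eqref{eq:Uprime} and $\rho/\beta-1=\rho$; and \eqref{eq:B3} follows from \eqref{eq:young} and $\beta^{-p}=\tau_\rho^\rho/\rho$.

The term $A^pW$ pays for the jumps of $B$. Indeed, $A$ and $W$ are both non-increasing on $(k-1,k]$, so
\begin{equation}
\int_{k-1}^kA^pW\dd s\ge A(k)^pW(k)=\frac{B(k)}{k}.
\end{equation}
Put $B_0:=0$ and $B_k:=(1+1/k)B(k)$ for $1\le k\le N$. By the definition of $W$, the right limit of $B$ at $k-1$ equals $B_{k-1}$. Integrating \eqref{eq:B3} over $(k-1,k)$ therefore gives
\begin{equation}
B_k-B_{k-1}\le\frac1\rho\int_{k-1}^k\left(\tau_\rho^\rho\,W-W^p\right)a^p\dd s .
\end{equation}
We sum over $k$ and use $B_N\ge0$. Since $a^p\dd s$ has total mass one, H\"older's inequality then yields
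\begin{equation}
\int_0^NW^pa^p\dd s\le\tau_\rho^\rho\int_0^NWa^p\dd s\le\tau_\rho^\rho\left(\int_0^NW^pa^p\dd s\right)^{1/p}.
\end{equation}
The integrals are finite because $W\le N$. Thus $\int_0^NW^pa^p\dd s\le\tau_\rho^p$, and part (a) follows from Lemma \ref{lem:W}.

\subsubsection{Proof of the Bound on the Exceptional Set}
We first pass to a function without jumps. Define
\begin{equation}
V(s):=s^{-\rho}\int_0^sr^\rho a(r)^p\dd r,\qquad T(s):=\left(\frac{U(s)}{V(s)}\right)^{1/\rho}.
\end{equation}
The function $T$ is constant on $(0,1]$, and is continuous and piecewise continuously differentiable on $[1,N]$. From $\lceil s\rceil\le s+1$, $s^\rho V\le M$ and $U\le M$, we get
\begin{equation}
\Gamma(\epsilon(s))\le W(s)\le T(s)+1 .
\label{eq:WT}
\end{equation}
Let $\xi:=A/T$, so that $V=sA\xi^\rho=sT\xi^p$. We differentiate $V$ and $T^\rho=(sA)^p/(s^\rho V)$, using $(sA)'=a$ and $(s^\rho V)'=s^\rho a^p$. This gives
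\begin{equation}
V'=a^p-\rho T\xi^p,\qquad \rho VT'=T\,(p\,\xi^\rho a-a^p).
\label{eq:VT}
\end{equation}

The next step is an argument of Bellman function type (see \cite{NTV} for this method). Let $v:[0,\infty)\to[0,1)$ be continuous apart from finitely many jumps, and set $b(r):=e^{\rho\int_0^rv}$. Then $b(T)$ is Lipschitz and $(b(T))'=\rho v(T)b(T)T'$ almost everywhere. (On the set where $T$ equals a jump point of $v$, both sides vanish almost everywhere.) Writing $v$ for $v(T)$, we obtain from \eqref{eq:VT} and \eqref{eq:young} that
\begin{align}
\big(Vb(T)\big)'&=b(T)\left[(1-vT)\,a^p+T\left(p\,\xi^\rho va-\rho\,\xi^p\right)\right]\\
&\le b(T)\left[1-T(v-v^p)\right]a^p .
\end{align}
Since $V(0^+)=0$ and $V(N)>0$, it follows that
\begin{equation}
\int_0^Nb(T)\left[T(v-v^p)-1\right]a^p\dd s\le0 .
\label{eq:bellman}
\end{equation}

We now choose $v$. Let $t:=2\tau_\rho+u$ and $w_0:=p^{-1/\rho}$. The function $\psi(w):=1/(w-w^p)$ is an increasing bijection from $[w_0,1)$ to $[\tau_\rho,\infty)$. Take
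\begin{equation}
v(r):=\begin{cases}0,&r<\tau_\rho,\\ \psi^{-1}(r),&\tau_\rho\le r\le t,\\ w_0,&r>t.\end{cases}
\end{equation}
The factor multiplying $a^p$ in \eqref{eq:bellman} equals $-1$ where $T<\tau_\rho$, and it vanishes where $\tau_\rho\le T\le t$. Where $T>t$, it equals $b(T)(T/\tau_\rho-1)$, which is at least $b(t)\,t/(2\tau_\rho)$. Together with \eqref{eq:WT}, this shows that
\begin{equation}
\Leb\{\epsilon:\Gamma(\epsilon)>t+1\}\le\int_{\{T>t\}}a^p\dd s\le\frac{2\tau_\rho}{t\,b(t)} .
\label{eq:tail1}
\end{equation}

It remains to bound $b(t)$ from below. Since $\ln p\ge\rho/p$, we have
\begin{equation}
\rho\tau_\rho=p\,e^{(\ln p)/\rho}\ge p\left(1+\frac1p\right)=\rho+2 .
\label{eq:rhotau}
\end{equation}
For every $w\in[w_0,1)$,
\begin{align}
\ln b(t)=\rho\int_{\tau_\rho}^t\psi^{-1}(r)\dd r&\ge\rho\left(wt-w_0\tau_\rho-\int_{w_0}^w\psi(r)\dd r\right)\label{eq:b1}\\
&=\rho wt-p-\ln\frac{\rho}{w^{-\rho}-1}.\label{eq:b2}
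\end{align}
Here \eqref{eq:b1} holds because its right-hand side is largest at $w=\psi^{-1}(t)$, where integration by parts gives equality. Step \eqref{eq:b2} holds because $-\ln(w^{-\rho}-1)$ is a primitive of $\rho\psi(w)$ and $\rho w_0\tau_\rho=p$.

Choose $w=(1+1/t)^{-1/\rho}$. Then $w\ge w_0$, since $\rho t\ge1$ by \eqref{eq:rhotau}, and $w\ge1-1/(\rho t)$ by convexity. Hence $b(t)\ge e^{\rho t-\rho-2}/(\rho t)$. Using \eqref{eq:rhotau} once more,
\begin{equation}
\frac{2\tau_\rho}{t\,b(t)}\le2\rho\tau_\rho\,e^{\rho+2-2\rho\tau_\rho}\,e^{-\rho u}\le2\rho\tau_\rho\,e^{-\rho\tau_\rho}\,e^{-\rho u}\le e^{-\rho u}.
\end{equation}
Substituting this into \eqref{eq:tail1} proves part (b).

\subsubsection{Proof of Optimality}
For the first claim, we use the sequence that is nearly extremal in Hardy's inequality, namely $q_k=1/(kh_N)$ for $k\le N$. Fix $\epsilon\in[0,1)$ and let $N\to\infty$. Then $K=K(\epsilon)\to\infty$, because $h_K\ge(1-\epsilon)h_N$. Consequently,
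\begin{equation}
S_Z^\epsilon\sim\frac{K^\beta}{\beta h_N^\alpha},\qquad \sum_kQ_Z^\epsilon(k)\,k^\rho\sim\frac{K^\rho}{\rho h_N},
\end{equation}
and \eqref{eq:ratio} gives $\Gamma(\epsilon)^\rho\to\rho\beta^{-p}=\tau_\rho^\rho$.

For the second claim, take $q_k\propto k^{-p}$ for $k\le N$, the equality case of Ar\i kan's use of \eqref{eq:holder}. For $s=k-1+\theta$,
\begin{equation}
\Gamma(\epsilon(s))^\rho=\frac{(h_{k-1}+\theta^\alpha/k)^p}{h_{k-1}+\theta/k}\ge h_{k-1}^\rho .
\end{equation}
Let $n:=\lfloor e^t\rfloor$, so that $h_n>\ln(n+1)>t$. Then $\Leb\{\Gamma>t\}\ge\sum_{k>n}q_k$. As $N\to\infty$, this sum tends to
\begin{equation}
\frac{\sum_{k>n}k^{-p}}{\sum_{k\ge1}k^{-p}}\ge\frac{(n+1)^{-\rho}/\rho}{1+1/\rho}\ge\frac{(2e^t)^{-\rho}}{1+\rho}>e^{-\rho(t+2)}.
\end{equation}
A sufficiently large $N$ gives the required source, and Theorem \ref{thm:main} is proved.

\begin{Remark}\label{rem:countable}
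Parts (a) and (b) also hold on countably infinite alphabets, with $\epsilon\in(0,1)$. Lemma \ref{lem:koga} remains valid in that setting \cite[Lemma 1]{Sakai}, and so does the proof of Lemma \ref{lem:opt}. The arguments above need only that $a^p\dd s$ has mass at most one. Applied to the first $N$ lists, they give both bounds on the interval $\mathbb{P}[Z>N]\le\epsilon<1$, and we may let $N\to\infty$.
\end{Remark}

\subsection{Bounds at a Prescribed Error Probability}
Theorem \ref{thm:main} gives no guarantee at an individual value of $\epsilon$, such as $\epsilon=0$. We next determine how large the gap can be when the source is chosen after $\epsilon$.

\begin{Theorem}\label{thm:fixed}
Let $\rho>0$, $D\ge0$, $\epsilon\in[0,1)$ and $\nu:=|\mathcal{X}|/L$. Every source on $\mathcal{X}$ satisfies
\begin{equation}
\Gamma_X(\rho,D,\epsilon)\le\min\left\{h_{\lceil(1-\epsilon)\nu\rceil},\ \frac1{1+\rho}\left[\ln\frac{(1-\epsilon)\nu}{\epsilon}\right]^++(1+\rho)^{1/\rho}+\frac12\right\},
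\label{eq:fixed}
\end{equation}
where $(1-\epsilon)\nu/\epsilon$ is read as $+\infty$ when $\epsilon=0$. Moreover, with
\begin{equation}
\ell:=\left[\min\left\{\ln\nu,\ \frac1{1+\rho}\ln\frac{(1-\epsilon)\nu}{\epsilon}\right\}\right]^+,
\end{equation}
the supremum over all sources on $\mathcal{X}$ satisfies
\begin{equation}
\ell-\ln\frac{2(1+\rho)}{\rho}\le\sup_{P_X}\Gamma_X(\rho,D,\epsilon)\le\ell+e+\frac12 .
\label{eq:sup}
\end{equation}
\end{Theorem}
\begin{IEEEproof}
See Appendix \ref{app:fixed}.
\end{IEEEproof}

The first entry in \eqref{eq:fixed} is Ar\i kan's bound, restricted to the lists that are actually tested. It is at most $1+\ln|\mathcal{X}|$, so \eqref{eq:fixed} implies the converse in \eqref{eq:SJ} for all parameters. The second entry uses the fact that the abandoned probability $\epsilon$ must itself fit inside the alphabet. For fixed $\epsilon\in(0,1)$ and $\nu\to\infty$, the worst-case gap factor is $\frac{1}{1+\rho}\ln\nu+O(1)$, compared with $\ln\nu+O(1)$ at $\epsilon=0$. In particular, it is unbounded at every $\epsilon$, so the exceptional set in Theorem \ref{thm:main} is necessary.

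An alphabet-free bound does hold at every $\epsilon$ if the entropy is smoothed slightly more.

\begin{Proposition}\label{prop:slack}
For any $\rho>0$, $D\ge0$, $\epsilon\in[0,1)$ and $\delta\in(0,1-\epsilon)$,
\begin{equation}
M_X^\star(\rho,D,\epsilon)\ge\left(1+\frac1\rho\ln\frac{1-\epsilon}{\delta}\right)^{-\rho}\exp\left(\rho H^{\epsilon+\delta}_{\frac1{1+\rho}}(Z)\right).
\end{equation}
\end{Proposition}
\begin{IEEEproof}
Let $K=K(\epsilon+\delta)$ and $\kappa:=\delta/(1-\epsilon)<1$. The difference $Q_Z^\epsilon-Q_Z^{\epsilon+\delta}$ is non-negative, has mass $\delta$, and vanishes for $k<K$. By Lemma \ref{lem:opt},
\begin{equation}
M_X^\star(\rho,D,\epsilon)\ge\sum_{k=1}^KQ_Z^{\epsilon+\delta}(k)\,k^\rho+\delta K^\rho\ge\sum_{k=1}^KQ_Z^{\epsilon+\delta}(k)\,(k^\rho+\kappa K^\rho).
\end{equation}
Apply \eqref{eq:holder} with $\omega_k=k^\rho+\kappa K^\rho$. (Weights that are affine in $k^\rho$ also appear in \cite{SV,BR}.) The claim follows from
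\begin{equation}
\sum_{k=1}^K\omega_k^{-1/\rho}\le\int_0^1\frac{\dd r}{(r^\rho+\kappa)^{1/\rho}}\le\int_0^1\frac{\dd r}{\max\{r,\kappa^{1/\rho}\}}=1+\frac1\rho\ln\frac1\kappa .
\end{equation}
\end{IEEEproof}

\subsection{Explicit Bounds}
We now express the bounds in terms of $X$ itself. In this form, one exceptional set serves all distortion levels.

\begin{Proposition}\label{prop:explicit}
Fix a source and $\rho>0$. For all $D\ge0$ and $\epsilon\in[0,1)$,
\begin{equation}
M_X^\star(\rho,D,\epsilon)\le\left[(1-L^{-\beta})(1-\epsilon)^\alpha+\exp\big(\beta H^\epsilon_\alpha(X)-\beta\log L\big)\right]^{1+\rho}.
\label{eq:expUp}
\end{equation}
For every $u\ge0$, there is a set $\mathcal{E}\subset[0,1)$ with $\Leb(\mathcal{E})\le e^{-\rho u}$ such that, for all $\epsilon\in[0,1)\setminus\mathcal{E}$ and all $D\ge0$,
\begin{equation}
M_X^\star(\rho,D,\epsilon)\ge(1+2\tau_\rho+u)^{-\rho}\exp\big(\rho H^\epsilon_\alpha(X)-\rho\log L\big).
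\label{eq:expLow}
\end{equation}
\end{Proposition}
\begin{IEEEproof}
The bound \eqref{eq:expUp} combines $\Gamma\ge1$ with Lemma \ref{lem:list}. By \eqref{eq:opt}, $M_X^\star(\rho,D,\epsilon)\ge L^{-\rho}M_X^\star(\rho,0,\epsilon)$, so \eqref{eq:expLow} follows from Theorem \ref{thm:main}(b) at distortion level $0$.
\end{IEEEproof}

Unlike the right-hand side of \eqref{eq:conj}, the bound \eqref{eq:expUp} has no factor $2^\rho$ in its leading term as $H_\alpha^\epsilon(X)-\log L\to\infty$, and it reduces to Kuzuoka's bound when $L=1$. Lemma \ref{lem:list} also settles the conjecture.

\begin{Theorem}\label{thm:conj}
Fix $\rho>0$, $D\ge0$ and $\epsilon\in[0,1)$. Inequality \eqref{eq:conj} holds for all sources on all finite alphabets if and only if
\begin{equation}
L^{-\frac{\rho}{1+\rho}}+2^{-\frac{\rho}{1+\rho}}\ge1 .
\label{eq:criterion}
\end{equation}
\end{Theorem}
\begin{IEEEproof}
Put $\sigma_Z:=S_Z^\epsilon/(1-\epsilon)^\alpha$ and $\sigma_X:=L^{-\beta}S_X^\epsilon/(1-\epsilon)^\alpha$. Then \eqref{eq:conj} is equivalent to
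\begin{equation}
\sigma_Z^p\le1+2^\rho\sigma_X^p .
\label{eq:conj2}
\end{equation}
If \eqref{eq:criterion} holds, then \eqref{eq:list} gives $\sigma_Z\le2^{-\beta}(1+2^\beta\sigma_X)$. Inequality \eqref{eq:conj2} now follows from $(1+r)^p\le2^\rho(1+r^p)$ for $r\ge0$.

If \eqref{eq:criterion} fails, then $L\ge3$, and so $t:=2^{-\beta}-L^{-\beta}>0$. Along the sequence in \eqref{eq:listtight}, $\sigma_X\to2^{-\beta}$, and the right-hand side of \eqref{eq:conj2} tends to $2$. On the other hand, $\sigma_Z\to(1-L^{-\beta})+2^{-\beta}>2\cdot2^{-\beta}=2^\alpha$. The left-hand side therefore has a limit greater than $2$, and \eqref{eq:conj2} eventually fails.
\end{IEEEproof}

For $\rho=1$, the conjectured inequality holds for all sources exactly when $L\le11$. For each $L\ge3$ it fails once $\rho$ is large enough. Hence the range $L\le2$ established in \cite{SJ} is the largest one that is valid for all $\rho$.

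\subsection{Asymptotic Analysis}
For strings of length $n$ over a fixed alphabet, \eqref{eq:SJ} determines $\frac1\rho\log M^\star$ to within $O(\log n)$ bits. For almost every $\epsilon$ this improves to $O(\log\log n)$, with no assumption of stationarity or of bounded alphabets. In the following statement $D$ is the total log-loss, not the log-loss per symbol.

\begin{Corollary}
Let $\rho>0$, and let $X^{(1)},X^{(2)},\ldots$ be any sequence of finite-alphabet sources. For Lebesgue-almost every $\epsilon\in(0,1)$,
\begin{equation}
\sup_{D\ge0}\left|\frac1\rho\log M^\star_{X^{(n)}}(\rho,D,\epsilon)-\left[H^\epsilon_{\frac1{1+\rho}}(X^{(n)})-D\right]^+\right|=O(\log\log n).
\end{equation}
\end{Corollary}
\begin{IEEEproof}
Write $H_n$ for the entropy and $M_n$ for the moment. Since $D-1\le\log L\le D$, \eqref{eq:expUp} gives $\frac1\rho\log M_n\le[H_n-D]^++1+1/\beta$. For the other direction, apply \eqref{eq:expLow} with $u=\frac2\rho\ln n$. The exceptional sets have measure at most $n^{-2}$, so by the Borel--Cantelli lemma almost every $\epsilon$ lies in only finitely many of them. For such $\epsilon$, all large $n$ and all $D$,
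\begin{equation}
\frac1\rho\log M_n\ge H_n-D-\log\left(1+2\tau_\rho+\frac2\rho\ln n\right).
\end{equation}
Combining this with $M_n\ge1-\epsilon$ completes the proof.
\end{IEEEproof}

\section{Soft Guessing Allowing Errors with Side Information}\label{sec:side}

Suppose now that the strategy may depend on an observation $Y$ with finite alphabet. Both $\mathbb{E}[G^\rho]$ and $\mathbb{P}[G=0]$ are averaged over $Y$, and the minimal moment is denoted by $M^\star_{X|Y}(\rho,D,\epsilon)$. The lists must be formed separately for each value of $Y$. Let $X'$ be the rank of $X$ when $\mathcal{X}$ is sorted by decreasing $P_{X|Y}(\cdot|Y)$, with ties broken in a fixed way. In this section, $Z:=\lceil X'/L\rceil$. The pmf of $X'$ is a mixture of non-increasing pmfs, so it is non-increasing. Define $\Gamma_{X|Y}$ by
\begin{equation}
M^\star_{X|Y}(\rho,D,\epsilon)=\Gamma_{X|Y}(\rho,D,\epsilon)^{-\rho}\exp\left(\rho H^\epsilon_{\frac1{1+\rho}}(Z|Y)\right).
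\end{equation}
The bound on this factor in \cite[Theorem 2]{SJ} is again $1+\log|\mathcal{X}|$.

\begin{Theorem}\label{thm:side}
For any $\rho>0$, $D\ge0$ and $\epsilon\in[0,1)$,
\begin{equation}
1\le\Gamma_{X|Y}(\rho,D,\epsilon)\le\Gamma_{X'}(\rho,D,\epsilon).
\label{eq:side}
\end{equation}
Theorems \ref{thm:main} and \ref{thm:fixed} and Proposition \ref{prop:slack} hold, with the same constants, when $M_X^\star$, $\Gamma_X$ and the smooth R\'enyi entropy of $Z$ are replaced by their conditional versions.
\end{Theorem}
\begin{IEEEproof}
Appendix \ref{app:opt} shows that $M^\star_{X|Y}(\rho,D,\epsilon)=M^\star_{X'}(\rho,D,\epsilon)$. Set $Q(z,y):=Q^\epsilon_Z(z)P_{Y|Z}(y|z)$, which belongs to $\mathcal{B}^\epsilon(P_{Z,Y})$. The reverse Minkowski inequality for the exponent $\alpha<1$ gives
\begin{equation}
\sum_y\Big(\sum_zQ(z,y)^\alpha\Big)^p\le\Big(\sum_zQ^\epsilon_Z(z)^\alpha\Big)^p .
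\end{equation}
Hence $H^\epsilon_\alpha(Z|Y)\le H^\epsilon_\alpha(Z)$ for every $\epsilon$. This proves the right inequality in \eqref{eq:side} and transfers each converse bound from $X'$ to the conditional problem. The optimality statements follow by taking $Y$ constant.

For the left inequality we argue as in \cite{SJ}. Let $Q$ attain the minimum in \eqref{eq:cond} for the pair $(Z,Y)$. For $P_Y(y)>0$, define $\epsilon_y$ by $(1-\epsilon_y)P_Y(y)=\sum_zQ(z,y)$. Given $Y=y$, use an optimal strategy with error probability $\epsilon_y$, giving up at once if $\epsilon_y=1$. The overall error probability is at most $\epsilon$. Since $\Gamma\ge1$ for the source $P_{X|Y=y}$, and $Q(\cdot,y)/P_Y(y)\in\mathcal{B}^{\epsilon_y}(P_{Z|Y=y})$, the contribution of $y$ to the moment is at most $(\sum_zQ(z,y)^\alpha)^p$. Summing over $y$ completes the proof.
\end{IEEEproof}

\section{Connection with Variable-Length Lossy Source Coding}\label{sec:coding}

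Consider a possibly randomized encoder that maps $X$ to a binary string, which may be empty and need not satisfy a prefix condition. A decoder maps the string to a pmf $\hat P$ on $\mathcal{X}$. Let $\Lambda^\star_X(\rho,D,\epsilon)$ be the least value of $\frac1\rho\log\mathbb{E}[\exp(\rho\cdot\mathrm{length})]$ subject to $\mathbb{P}[d(X,\hat P)>D]\le\epsilon$. By \cite[Theorem 3]{SJ},
\begin{equation}
\frac1\rho\log\left(2^{-\rho}M_X^\star(\rho,D,\epsilon)+\epsilon\right)\le\Lambda^\star_X(\rho,D,\epsilon)\le\frac1\rho\log\left(M_X^\star(\rho,D,\epsilon)+\epsilon\right).
\label{eq:coding}
\end{equation}
The resulting entropic upper bound on $\Lambda_X^\star$ exceeds the true value by
\begin{equation}
\Delta(\epsilon):=\frac1\rho\log\left(\exp\left(\rho H^\epsilon_{\frac1{1+\rho}}(Z)\right)+\epsilon\right)-\Lambda^\star_X(\rho,D,\epsilon)\ge0 .
\end{equation}
The bounds of \cite{SJ} give $\Delta(\epsilon)\le1+\log(1+\log|\mathcal{X}|)$. Theorem \ref{thm:main} gives the following alphabet-free statement.

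\begin{Corollary}
For every source and any $\rho>0$, $D\ge0$ and $u\ge0$,
\begin{equation}
\int_0^1\Delta(\epsilon)\dd\epsilon\le1+\log\tau_\rho
\qquad\text{and}\qquad
\Leb\big\{\epsilon:\Delta(\epsilon)>1+\log(1+2\tau_\rho+u)\big\}\le e^{-\rho u}.
\end{equation}
\end{Corollary}
\begin{IEEEproof}
Write $M^\star$ for $M^\star_X(\rho,D,\epsilon)$. Since $\Gamma\ge1$, we have $\Gamma^\rho M^\star+\epsilon\le(2\Gamma)^\rho(2^{-\rho}M^\star+\epsilon)$. Thus \eqref{eq:coding} gives $\Delta(\epsilon)\le1+\log\Gamma(\epsilon)$, and we apply \eqref{eq:bits} and Theorem \ref{thm:main}(b).
\end{IEEEproof}

\section{Concluding Remarks}
At any prescribed error probability, some source has a gap factor that is logarithmic in the number of lists. For a given source, however, large gaps occur only on an exponentially small set of error probabilities. We found the optimal rate of this decay and the optimal bound on the $L^{1+\rho}$ norm of the gap factor, with and without side information. We also determined when the conjecture \eqref{eq:conj} holds.

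The additive constants in \eqref{eq:mainB} and \eqref{eq:sup} have not been optimized, and the exact value of $\sup_{P_X}\Leb\{\Gamma>t\}$ remains open. Our proof relies on the fact that one ordering of the guesses is optimal for all $\epsilon$. This can fail for other distortion measures, and we do not know whether Theorem \ref{thm:main} has a counterpart for them.

\appendices

\section{Proof of Lemma \ref{lem:list}}\label{app:list}
The function $\sum_{i=1}^Lr_i^\alpha-(\sum_{i=1}^Lr_i)^\alpha$ is non-decreasing in each variable on $[0,\infty)^L$, because $\alpha<1$. Every value of $Q_X^\epsilon$ on the $k$-th list is at least $Q_Z^\epsilon(k+1)/L$. Replacing all $L$ values by this lower bound gives
\begin{equation}
\sum_{i=(k-1)L+1}^{kL}Q_X^\epsilon(i)^\alpha-Q_Z^\epsilon(k)^\alpha\ge(L^\beta-1)\,Q_Z^\epsilon(k+1)^\alpha .
\end{equation}
Summing over $k\ge1$, we obtain
\begin{equation}
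S_X^\epsilon-S_Z^\epsilon\ge(L^\beta-1)\left(S_Z^\epsilon-Q_Z^\epsilon(1)^\alpha\right).
\end{equation}
Since $Q_Z^\epsilon(1)\le1-\epsilon$, this implies \eqref{eq:list}.

For \eqref{eq:listtight}, let $n$ be large and put $w:=(1-\epsilon)(t/n)^p/L$. Then $nLw\to0$ and $n(Lw)^\alpha=(1-\epsilon)^\alpha t$. Take one symbol of probability $1-\epsilon-nLw$, followed by $nL$ symbols of probability $w$. Spread the remaining probability $\epsilon$ over finitely many symbols of probability at most $w$. The truncation $Q_X^\epsilon$ keeps exactly the first $nL+1$ symbols, so
\begin{align}
S_X^\epsilon&=(1-\epsilon-nLw)^\alpha+L^\beta n(Lw)^\alpha\to(1-\epsilon)^\alpha(1+L^\beta t),\\
S_Z^\epsilon&=\big(1-\epsilon-nLw+(L-1)w\big)^\alpha+(n-1)(Lw)^\alpha+w^\alpha\to(1-\epsilon)^\alpha(1+t).
\end{align}

\section{Proof of Lemma \ref{lem:opt}}\label{app:opt}
We allow side information and take $Z$ as in Section \ref{sec:side}. Lemma \ref{lem:opt} is the case of constant $Y$. A query $\hat P$ succeeds on $x$ only if $\hat P(x)\ge\exp(-D)$, so it covers at most $L$ symbols \cite{Shkel}. For each value of $Y$, the first $k$ queries therefore cover at most $kL$ symbols, and $\mathbb{P}[1\le G\le k]\le\mathbb{P}[Z\le k]$. If $\mathbb{P}[G=0]\le\epsilon$, then by \eqref{eq:trunc},
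\begin{equation}
\mathbb{P}[G>k]\ge\big[1-\epsilon-\mathbb{P}[Z\le k]\big]^+=\sum_{i>k}Q_Z^\epsilon(i),\qquad k\ge0 .
\end{equation}
Multiplying by $(k+1)^\rho-k^\rho$ and summing over $k$ gives $\mathbb{E}[G^\rho]\ge\sum_iQ_Z^\epsilon(i)\,i^\rho$.

For equality, query the uniform distributions on the lists in order. With $K=K(\epsilon)$, set $\pi_j=0$ for $j<K$, $\pi_K=1-Q_Z^\epsilon(K)/P_Z(K)$, and $\pi_j=1$ for $j>K$. Then $\mathbb{P}[G=i]=Q_Z^\epsilon(i)$ for all $i\ge1$.

\section{Proof of Theorem \ref{thm:fixed}}\label{app:fixed}

\subsection{Upper Bound}
Write $K=K(\epsilon)$, $Q=Q_Z^\epsilon$, $q_k=P_Z(k)$ and $M^\star=M_X^\star(\rho,D,\epsilon)$. Since $P_X$ is non-increasing, $\mathbb{P}[Z\le k]\ge\min\{1,k/\nu\}$, and hence $K\le\lceil(1-\epsilon)\nu\rceil$. Inequality \eqref{eq:holder} with $\omega_k=k^\rho$ gives $\Gamma(\epsilon)\le h_K$, which proves the first bound in \eqref{eq:fixed}.

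For the second bound, we may assume $\epsilon>0$ and $K\ge2$. Then $q_1<1-\epsilon$. Each symbol beyond the first $K-1$ lists has probability at most $q_{K-1}/L$, so $\epsilon<\mathbb{P}[Z\ge K]\le\nu q_{K-1}$. With $a_k:=q_k^\alpha$, it follows that
\begin{equation}
R:=\ln\frac{a_1}{a_{K-1}}\le\alpha\ln\frac{(1-\epsilon)\nu}{\epsilon}.
\label{eq:range}
\end{equation}
Let $n(r):=|\{k<K:a_k>r\}|$. Using $\sum_{k=1}^nk^\rho\ge n^p/p$, we have
\begin{equation}
\sum_{k<K}a_k=\int_0^{a_1}n(r)\dd r,\qquad
\sum_{k<K}k^\rho q_k=\int_0^{a_1}p\,r^\rho\sum_{k=1}^{n(r)}k^\rho\dd r\ge\int_0^{a_1}n(r)^pr^\rho\dd r .
\end{equation}
Let $M_1$ and $M_2$ be the parts of the last integral over $(0,a_{K-1})$ and $(a_{K-1},a_1)$, and let $M_3:=K^\rho Q(K)$. Then $M_1+M_2+M_3\le M^\star$. The three corresponding parts of $S_Z^\epsilon$ satisfy
\begin{equation}
\int_0^{a_{K-1}}n(r)\dd r=M_1^\alpha\big(p^{1/\rho}\big)^\beta,\qquad
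\int_{a_{K-1}}^{a_1}n(r)\dd r\le M_2^\alpha R^\beta,\qquad
Q(K)^\alpha=M_3^\alpha K^{-\beta}.
\end{equation}
The first relation holds because $n(r)=K-1$ on $(0,a_{K-1})$. The second is H\"older's inequality applied to $n(r)=(n(r)^pr^\rho)^\alpha(1/r)^\beta$. Adding the three and applying H\"older's inequality again, we find
\begin{equation}
S_Z^\epsilon\le(M^\star)^\alpha\left(p^{1/\rho}+R+\frac1K\right)^\beta .
\end{equation}
Thus $\Gamma(\epsilon)\le p^{1/\rho}+R+1/2$, and \eqref{eq:range} completes the proof of \eqref{eq:fixed}. The upper bound in \eqref{eq:sup} follows from $p^{1/\rho}<e$ and $h_{\lceil\nu\rceil}\le[\ln\nu]^++3/2$.

\subsection{Lower Bound}
We may assume $\ell>\ln(2/\beta)$, since otherwise there is nothing to prove. Set
\begin{equation}
m:=\min\left\{\frac\nu2,\ \left(\frac{\beta(1-\epsilon)\nu}{2\epsilon}\right)^\alpha\right\},\qquad n:=\lfloor m\rfloor .
\end{equation}
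Then $\ln m\ge\ell-\ln(2/\beta)>0$, so $n\ge1$. For $k\le n$, give the $k$-th list the probability
\begin{equation}
q_k=\frac{(1-\epsilon)\,k^{-p}}{\sum_{i=1}^ni^{-p}},
\end{equation}
divided equally among its $L$ symbols. Divide the remaining probability $\epsilon$ equally among the other $L(\nu-n)$ symbols. Since $\sum_{i\ge1}i^{-p}\le1/\beta$,
\begin{equation}
q_n\ge\beta(1-\epsilon)\,n^{-p}\ge\frac{2\epsilon}{\nu}\ge\frac{\epsilon}{\nu-n},
\end{equation}
so the resulting pmf is non-increasing. Its truncation is $Q_Z^\epsilon=(q_1,\ldots,q_n,0,\ldots)$, and \eqref{eq:ratio} gives
\begin{equation}
\Gamma(\epsilon)=h_n>\ln(n+1)>\ln m\ge\ell-\ln\frac2\beta .
\end{equation}

\end{document}
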